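# A Short Proof of the Posterior Moments Theorem in Bayesian Sample Size Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kiselev and Grabovoy proved that, in Bayesian linear regression with bounded data, the increments of the posterior mean and covariance tend to zero if the least eigenvalue of the Gram matrix of $k$ objects is $\omega(\sqrt{k})$. This note proves their theorem in a few lines, for an arbitrary normal prior density, by subtracting two consecutive normal equations. Changing one estimate weakens the hypothesis to $\omega(k^{1/3})$. The original hypothesis is shown to imply that consecutive posteriors become close in Kullback–Leibler divergence and in s-score. An explicit example shows that both growth conditions are sharp for their respective conclusions.

Keywords and phrases: *Sufficient sample size, Bayesian linear regression, Posterior moments, Normal equations, Recursive least squares*

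## 1. INTRODUCTION

A sample can be regarded as large enough once a further object hardly changes the posterior distribution of the model parameters. To justify such a rule, one has to show that this change vanishes as the sample grows.

In [1], Motrenko, Strijov, and Weber apply this idea to logistic regression, measuring the change by the Kullback–Leibler divergence. In [2], Kiselev and Grabovoy extend it to linear regression and add the s-score of [3] as a second measure. Their main theorem [2, Theorem 4] gives conditions under which the increments of the posterior mean and covariance tend to zero. Their proof, the only one known to me, is a perturbation analysis of inverse matrices. The purpose of this note is to replace it with a simpler argument.

The tools used here are classical. Identity (5) below is the update rule of recursive least squares; see [4] and, for the regularized form, [5, Theorem 1]. In [6] and [7], the effect of one object on a regression estimate is expressed through its leverage and residual. In [8, Lemma 21], a differential analogue of inequality (6) is obtained for ridge regression. Bounding a regularized solution by the size of the targets, as in Theorem 2, is familiar from the theory of algorithmic stability [9]. The contribution is the application of these ideas to the theorem of [2], together with the sharp growth conditions. No result of these works is assumed in the proofs.

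## 2. PROBLEM STATEMENT

Fix the dimension $n$ and a sequence of objects $(\mathbf{x}_i,y_i)\in\mathbb{R}^n\times\mathbb{R}$, $i\geqslant1$. No assumption is made on how the sequence is generated. Put

$$\mathbf{X}_k=[\mathbf{x}_1,\ldots,\mathbf{x}_k]^\top,\qquad \mathbf{y}_k=[y_1,\ldots,y_k]^\top,\qquad \lambda_k=\lambda_{\min}(\mathbf{X}_k^\top\mathbf{X}_k).$$

The notation $\lambda_k=\omega(a_k)$ means $\lambda_k/a_k\to\infty$.

**Definition 1.** *The data are called **bounded** if there is an $M$ such that $\|\mathbf{x}_i\|_2\leqslant M$ and $|y_i|\leqslant M$ for all $i$.*

Throughout, the model is linear regression with likelihood $\mathcal{N}(\mathbf{y}_k|\mathbf{X}_k\mathbf{w},\sigma^2\mathbf{I})$ and prior $\mathcal{N}(\mathbf{w}|\mathbf{m}_0,\boldsymbol{\Sigma}_0)$, where $\sigma>0$ and $\boldsymbol{\Sigma}_0$ is positive definite. The proof in [2] treats $\mathbf{m}_0=\mathbf{0}$, $\boldsymbol{\Sigma}_0=\alpha^{-1}\mathbf{I}$.

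Let $\mathbf{B}_0=\sigma^2\boldsymbol{\Sigma}_0^{-1}$. Collecting the quadratic and linear terms in the exponent of Bayes' formula gives the posterior $p_k(\mathbf{w})=\mathcal{N}(\mathbf{w}|\mathbf{m}_k,\boldsymbol{\Sigma}_k)$, where

$$\boldsymbol{\Sigma}_k=\sigma^2\mathbf{B}_k^{-1},\qquad \mathbf{B}_k=\mathbf{B}_0+\sum_{i=1}^k\mathbf{x}_i\mathbf{x}_i^\top, \tag{1}$$

and the mean solves the normal equations

$$\mathbf{B}_k\mathbf{m}_k=\mathbf{B}_0\mathbf{m}_0+\sum_{i=1}^k\mathbf{x}_iy_i. \tag{2}$$

Following [2], consecutive posteriors are compared by means of

$$KL(k)=\int p_k(\mathbf{w})\log\frac{p_k(\mathbf{w})}{p_{k+1}(\mathbf{w})}\,d\mathbf{w},\qquad S(k)=\frac{\int p_k(\mathbf{w})p_{k+1}(\mathbf{w})\,d\mathbf{w}}{\max_{\mathbf{b}}\int p_k(\mathbf{w}-\mathbf{b})p_{k+1}(\mathbf{w})\,d\mathbf{w}}.$$

**Definition 2** ([2])**.** *Given $\varepsilon>0$, a size $m^*$ is **KL-sufficient** if $KL(k)\leqslant\varepsilon$ whenever $k\geqslant m^*$. It is **S-sufficient** if $S(k)\geqslant1-\varepsilon$ whenever $k\geqslant m^*$.*

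The question is how fast $\lambda_k$ must grow for consecutive posteriors to become close, first in their moments and then in the sense of Definition 2.

## 3. THE LEAST EIGENVALUE GROWS FAST ENOUGH

### *3.1. Analysis of the posterior moments*

The following statement is [2, Theorem 4]. All proofs are in Appendix A.

**Theorem 1** (Kiselev and Grabovoy [2])**.** *Suppose that the data are bounded and $\lambda_k=\omega(\sqrt{k})$. Then*

$$\|\mathbf{m}_{k+1}-\mathbf{m}_k\|_2\to0\quad\text{and}\quad\|\boldsymbol{\Sigma}_{k+1}-\boldsymbol{\Sigma}_k\|_F\to0\qquad\text{as }k\to\infty. \tag{3}$$

Two observations shorten the proof. The covariances themselves tend to zero, so their difference needs no estimate. For the means, one can subtract the equations (2) before solving them, and then the sum over the first $k$ objects cancels.

The argument in [2] starts from the same formulas (1) and (2), but subtracts the solutions. It then needs the formula for a difference of inverses twice, a factorization of a perturbed inverse, and a norm bound for the inverse of the generally nonsymmetric matrix $\mathbf{I}+\mathbf{B}_k^{-1}\mathbf{x}_{k+1}\mathbf{x}_{k+1}^\top$. All these steps disappear here, and the Sherman–Morrison formula is not needed either.

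The proof of Theorem 1 is independent of the remaining results, which are by-products. The first comes from a better bound on $\mathbf{m}_k$.

**Theorem 2.** *Suppose that the data are bounded. Whenever $\lambda_k>0$,*

$$\|\mathbf{m}_{k+1}-\mathbf{m}_k\|_2\leqslant 2M^3\left(1+\|\mathbf{m}_0\|_2\right)\frac{\sqrt{k}}{\lambda_k^{3/2}}. \tag{4}$$

*Moreover, (3) holds under the weaker condition $\lambda_k=\omega(k^{1/3})$.*

### *3.2. Analysis of the sufficiency criteria*

Both $KL(k)$ and $S(k)$ weight the increment of the mean by an inverse covariance matrix, whose norm tends to infinity. They therefore require more than (3), and the same argument supplies the missing estimate.

**Corollary 1.** *Under the hypotheses of Theorem 1, $KL(k)\to0$ and $S(k)\to1$. Hence KL-sufficient and S-sufficient sample sizes exist for every $\varepsilon>0$.*

## 4. THE LEAST EIGENVALUE GROWS TOO SLOWLY

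In neither Theorem 2 nor Corollary 1 can $\omega(\cdot)$ be replaced by a lower bound of the same order.

**Theorem 3.** *Let $n=1$, $\sigma=1$, and let the prior be $\mathcal{N}(0,1)$. Take $y_i=1$ for all $i$. Take $x_i=1$ if $i$ is a power of two, and $x_i=i^{-a}$ otherwise.*

1. *If $a=1/3$, then $\lambda_k\sim3k^{1/3}$, and $m_{k+1}-m_k\to-1/6$ along $k=2^j-1$.*
2. *If $a=1/4$, then $\lambda_k\sim2\sqrt{k}$, and $KL(k)\to1/9$, $S(k)\to e^{-1/18}$ along $k=2^j-1$.*

In the second case, (3) holds by Theorem 2, yet both criteria fail for small $\varepsilon$. Thus the passage from (3) to sufficiency in [2, Theorems 2 and 3] needs an additional hypothesis when the data sequence is arbitrary. Corollary 1 shows that the intended conclusion for linear regression is nevertheless true. The examples are deterministic and make no claim about the almost sure behavior of i.i.d. samples.

## 5. CONCLUSION

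The posterior moments theorem of Kiselev and Grabovoy follows from one subtraction of normal equations and the bound $\|\mathbf{B}_k^{-1}\|_2\leqslant1/\lambda_k$. The same argument identifies the critical growth of the least eigenvalue for bounded data. It is $k^{1/3}$ for the increments of the moments and $\sqrt{k}$ for the two sufficiency criteria.

## Appendix A: Proofs of theorems

Below, $(\mathbf{x},y)$ stands for the added object $(\mathbf{x}_{k+1},y_{k+1})$, and $k$ is large enough that $\lambda_k>0$.

**Proof (Theorem 1).** By (1), the symmetric matrices $\mathbf{B}_k$ and $\mathbf{B}_{k+1}$ have all eigenvalues at least $\lambda_k$, so their inverses have spectral norm at most $1/\lambda_k$. In particular $\boldsymbol{\Sigma}_k\to\mathbf{0}$, and hence $\|\boldsymbol{\Sigma}_{k+1}-\boldsymbol{\Sigma}_k\|_F\to0$.

By (2), $\mathbf{B}_{k+1}\mathbf{m}_{k+1}=\mathbf{B}_k\mathbf{m}_k+\mathbf{x}y$. By (1), $\mathbf{B}_{k+1}\mathbf{m}_k=\mathbf{B}_k\mathbf{m}_k+\mathbf{x}\mathbf{x}^\top\mathbf{m}_k$. Subtraction gives

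$$\mathbf{B}_{k+1}(\mathbf{m}_{k+1}-\mathbf{m}_k)=\mathbf{x}\,(y-\mathbf{x}^\top\mathbf{m}_k). \tag{5}$$

The right side of (2) has norm $O(k)$, so $\|\mathbf{m}_k\|_2=O(k/\lambda_k)$. Therefore

$$\|\mathbf{m}_{k+1}-\mathbf{m}_k\|_2\leqslant\frac{M^2\left(1+\|\mathbf{m}_k\|_2\right)}{\lambda_k}=O\!\left(\frac1{\lambda_k}+\frac{k}{\lambda_k^2}\right)\to0. \tag{6}$$

□

**Proof (Theorem 2).** Put $\mathbf{u}=\mathbf{m}_k-\mathbf{m}_0$, $\mathbf{z}=\mathbf{y}_k-\mathbf{X}_k\mathbf{m}_0$, and $R=M(1+\|\mathbf{m}_0\|_2)$. Then $|y_i-\mathbf{x}_i^\top\mathbf{m}_0|\leqslant R$ for all $i$, and (2) reads $\mathbf{B}_k\mathbf{u}=\mathbf{X}_k^\top\mathbf{z}$. By the Cauchy–Schwarz inequality,

$$\|\mathbf{X}_k\mathbf{u}\|_2^2\leqslant\mathbf{u}^\top\mathbf{B}_k\mathbf{u}=(\mathbf{X}_k\mathbf{u})^\top\mathbf{z}\leqslant\|\mathbf{X}_k\mathbf{u}\|_2\,R\sqrt{k}.$$

Hence $\sqrt{\lambda_k}\,\|\mathbf{u}\|_2\leqslant\|\mathbf{X}_k\mathbf{u}\|_2\leqslant R\sqrt{k}$. Since $\lambda_k\leqslant\operatorname{tr}(\mathbf{X}_k^\top\mathbf{X}_k)\leqslant kM^2$, it follows that

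$$|y-\mathbf{x}^\top\mathbf{m}_k|\leqslant R+MR\sqrt{k/\lambda_k}\leqslant2MR\sqrt{k/\lambda_k}. \tag{7}$$

Combining (5), (7), and $\|\mathbf{B}_{k+1}^{-1}\mathbf{x}\|_2\leqslant M/\lambda_k$ gives (4). If $\lambda_k=\omega(k^{1/3})$, the right side of (4) tends to zero, and $\boldsymbol{\Sigma}_k\to\mathbf{0}$ as before. □

**Proof (Corollary 1).** Put $\mathbf{d}=\mathbf{m}_{k+1}-\mathbf{m}_k$, $h_k=\mathbf{x}^\top\mathbf{B}_k^{-1}\mathbf{x}$, and $q_k=\mathbf{d}^\top\boldsymbol{\Sigma}_{k+1}^{-1}\mathbf{d}$. Then $0\leqslant h_k\leqslant M^2/\lambda_k\to0$. By (5) and (7),

$$q_k=\sigma^{-2}(y-\mathbf{x}^\top\mathbf{m}_k)^2\,\mathbf{x}^\top\mathbf{B}_{k+1}^{-1}\mathbf{x}=O(k/\lambda_k^2)\to0.$$

The matrix $\boldsymbol{\Sigma}_{k+1}^{-1}\boldsymbol{\Sigma}_k=\mathbf{I}+\mathbf{x}\mathbf{x}^\top\mathbf{B}_k^{-1}$ has trace $n+h_k$ and determinant $1+h_k$. The formula for the divergence of two normal distributions gives

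$$2KL(k)=\operatorname{tr}(\boldsymbol{\Sigma}_{k+1}^{-1}\boldsymbol{\Sigma}_k)-n-\log\det(\boldsymbol{\Sigma}_{k+1}^{-1}\boldsymbol{\Sigma}_k)+q_k=h_k-\log(1+h_k)+q_k. \tag{8}$$

Thus $KL(k)\to0$.

Convolution of normal densities gives $\int p_k(\mathbf{w}-\mathbf{b})p_{k+1}(\mathbf{w})\,d\mathbf{w}=\mathcal{N}(\mathbf{b}|\mathbf{d},\boldsymbol{\Sigma}_k+\boldsymbol{\Sigma}_{k+1})$, which is largest at $\mathbf{b}=\mathbf{d}$. Consequently,

$$S(k)=\exp\left(-\tfrac12\mathbf{d}^\top(\boldsymbol{\Sigma}_k+\boldsymbol{\Sigma}_{k+1})^{-1}\mathbf{d}\right). \tag{9}$$

Since $(\boldsymbol{\Sigma}_k+\boldsymbol{\Sigma}_{k+1})^{-1}\preceq\boldsymbol{\Sigma}_{k+1}^{-1}$, this yields $e^{-q_k/2}\leqslant S(k)\leqslant1$, and so $S(k)\to1$. □

**Proof (Theorem 3).** Let $0<a<1/2$. The data are bounded with $M=1$. Only $O(\log k)$ indices up to $k$ are powers of two, so

$$\lambda_k=\sum_{i=1}^kx_i^2\sim\frac{k^{1-2a}}{1-2a},\qquad \sum_{i=1}^kx_i\sim\frac{k^{1-a}}{1-a},\qquad m_k=\frac{\sum_{i=1}^kx_i}{1+\lambda_k}\sim\frac{1-2a}{1-a}\,k^a.$$

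For $k=2^j-1$, the added object is $(1,1)$ and $B_{k+1}=\lambda_k+2$. Along these indices, (5) gives

$$m_{k+1}-m_k=\frac{1-m_k}{\lambda_k+2}\sim-\frac{(1-2a)^2}{1-a}\,k^{3a-1},\qquad q_k=\frac{(1-m_k)^2}{\lambda_k+2}\sim\frac{(1-2a)^3}{(1-a)^2}\,k^{4a-1}.$$

For $a=1/3$, the first expression tends to $-1/6$. For $a=1/4$, the second tends to $2/9$, while $h_k\to0$ and $\Sigma_k/\Sigma_{k+1}=1+h_k\to1$. The identities (8) and (9) hold for any data. Along the same indices they give $KL(k)\to1/9$ and $-\log S(k)=q_k/(4+2h_k)\to1/18$. □
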